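# Exact admissibility conditions for RKHS embedding of probability distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A reproducing kernel is admissible for a location–scale family if the distance between the embeddings of two members of equal scale increases with their shift and decreases with their scale. The main theorem of Chen, Hotz and Zhang (2021) asserts admissibility when the kernel and the symmetrized density are both radially decreasing. We show that its assertion about the scale fails in every dimension, and replace it by necessary and sufficient conditions. A translation-invariant kernel is admissible for all radially decreasing densities exactly when it is a strictly decreasing convex function of the squared distance. We also determine the distributions for which the original assertion is true, and all kernels admissible for Gaussian distributions. Finally, we characterize the kernels that are admissible for all radial densities, with any number of modes. Bounded kernels of this kind exist exactly in dimensions three and higher.

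**Keywords** Admissible kernels · RKHS embedding · Radially decreasing functions · Multimodal distributions · Energy distance

## 1 Introduction

Let $K$ be a real reproducing kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and put $\Phi(x)=K(x,\cdot)$. The integral probability metric (Müller 1997) generated by the unit ball of $\mathcal H_K$ is

$$\gamma_K(\mathbb P_1,\mathbb P_2)=\Big\|\int\Phi\,d\mathbb P_1-\int\Phi\,d\mathbb P_2\Big\|_{\mathcal H_K}.$$

It is a standard tool in two-sample testing (Gretton et al. 2012), and it includes the energy distances (Sejdinovic et al. 2013). Much is known about when it separates distributions (Sriperumbudur et al. 2010). Chen et al. (2021) asked when it also orders the members of a location–scale family in the expected way.

Throughout, kernels are continuous and satisfy $K(x,x)\le C(1+\|x\|^2)$. When $K$ is unbounded, only distributions with a finite first moment are considered. For a Borel probability measure $\mathbb Q$ on $\mathbb R^d$, let $X,X'$ be independent with law $\mathbb Q$. We write $\hat{\mathbb Q}$ for the characteristic function of $X$, $\bar{\mathbb Q}$ for the law of $Z=X-X'$, and $\mathbb P_{\mu,\sigma}$ for the law of $\mu+\sigma X$.

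**Definition 1.1** (Chen et al. 2021) The kernel $K$ is **admissible** for $\mathbb Q$ if the following hold:

**(A1)** $\gamma_K(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})<\gamma_K(\mathbb P_{\nu_1,\sigma},\mathbb P_{\nu_2,\sigma})$ whenever $\sigma>0$ and $\|\mu_1-\mu_2\|<\|\nu_1-\nu_2\|$;

**(A2)** for $\mu_1\ne\mu_2$, the function $\sigma\mapsto\gamma_K(\mathbb P_{\mu_1,\sigma},\mathbb P_{\mu_2,\sigma})$ is strictly decreasing on $(0,\infty)$.

The main result of Chen et al. (2021), their Theorem 2.4, asserts admissibility under the following hypothesis.

**(H)** $K(x,y)=\psi(x-y)$, the spectral measure of $\psi$ has full support, $\bar{\mathbb Q}$ has a density $f$, and $\psi$ and $f$ are radially decreasing, at least one of them strictly.

The theorem also has a converse: if $\psi$ is radial, $f$ is radially decreasing and $K$ is admissible, then $\psi$ is radially decreasing. The published proof establishes (A1) and describes the case of varying $\sigma$ as similar. In fact (H) does not imply (A2), as Examples 2.3 and 2.12 show. We correct and extend the theorem as follows.

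1. The kernels admissible for all radially decreasing densities are characterized by a convexity condition (Theorem 2.8).
2. The distributions for which the original assertion holds are characterized by monotonicity of $|\hat{\mathbb Q}|$ (Theorem 2.9).
3. The converse holds with no assumption on $\mathbb Q$, and without assuming $K$ radial or translation-invariant (Proposition 2.4). For Gaussian scale mixtures it becomes an equivalence (Theorem 2.11).
4. The monotonicity of $f$ can be dropped exactly for a class of kernels described by their Laplacian (Theorem 3.2). This addresses the question about several modes raised by Chen et al. (2021).

We know of no earlier characterization of admissibility. Explicit formulas for Gaussian kernels and Gaussian distributions are used by Reddi et al. (2014) and Alon et al. (2021). Monotonicity in the shift has been studied for other dissimilarities by Huang and Sen (2022) and Nielsen and Okamura (2022). Debes and Tuytelaars (2026) study contraction of $\gamma_K$ under affine maps. Such maps rescale the shift too, whereas (A2) keeps it fixed. Concave functions of the squared norm also occur as losses in estimation under spherical symmetry (Brandwein and Strawderman 1980).

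Section 2 contains the first three results, and Sect. 3 the fourth.

## 2 Admissible kernels

The words increasing and decreasing are used in the weak sense, and radially decreasing densities may be infinite at the origin. Let $B_r$ be the closed ball of radius $r$ about the origin and $|B_r|$ its volume. Let $U$ and $S$ be uniformly distributed on $B_1$ and on the unit sphere, and let $e_1$ be the first unit vector.

**Definition 2.1** A kernel $K$ is *isotropic* with *variogram* $\eta$ if

$$\tfrac12\|\Phi(x)-\Phi(y)\|_{\mathcal H_K}^2=\eta(x-y)$$

for a radial function $\eta(x)=v(\|x\|)$. A probability measure is

- *nondegenerate* if it is not a point mass;
- *spherical* if it is invariant under orthogonal maps;
- *unimodal* if it is the law of $RU$, where $R\ge0$ is independent of $U$.

If $K(x,y)=\psi(x-y)$ with $\psi$ radial, then $\eta=\psi(0)-\psi$. By the layer cake formula, a law is unimodal exactly when it consists of a radially decreasing density and a possible atom at the origin. This is the radial form of Khinchine's representation (see Dharmadhikari and Joag-Dev 1988).

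We use three standard facts. First, a variogram is continuous and negative definite, so it has a Lévy–Khintchine representation (Berg and Forst 1975, Sect. 18)

$$\eta(x)=c\|x\|^2+\int_{\mathbb R^d\setminus\{0\}}(1-\cos x\cdot t)\,d\rho(t). \tag{1}$$

Here $c\ge0$, and $\rho$ is a symmetric positive measure with $\int\min(1,\|t\|^2)\,d\rho<\infty$. A function of the form (1) determines $c$ and $\rho$, so $\rho$ is orthogonally invariant when the function is radial. For a translation-invariant kernel, $c=0$ and $\rho$ is the spectral measure with the origin removed. We call $\eta$ *quadratic* if $\rho=0$. Integrating the identity $4\eta(x)-\eta(2x)=2\int(1-\cos x\cdot t)^2d\rho(t)$ over a small ball shows that

$$\text{a function of the form (1) that is a multiple of }\|x\|^2\text{ near }0\text{ has }\rho=0. \tag{2}$$

Second, if an even probability density $p$ is continuous at $0$ and has a nonnegative characteristic function $\hat p$, then $\hat p$ is integrable and

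$$p(0)-p(x)=(2\pi)^{-d}\int(1-\cos x\cdot t)\,\hat p(t)\,dt\quad\text{for almost all }x \tag{3}$$

(Stein and Weiss 1971, Chap. I, Corollary 1.26).

Third, for $s,r>0$ let $V(s,r,\ell)=|B_s\cap(\ell e_1+B_r)|$. Then

$$V(s,r,\cdot)\text{ is decreasing on }[0,\infty)\text{ and strictly decreasing on }[\,|s-r|,\,s+r\,]. \tag{4}$$

This follows by slicing parallel to $e_1$, since two intervals with half-lengths $p,q$ and centers $\ell$ apart overlap in length $\min\{2p,2q,(p+q-\ell)_+\}$. By (4) and the layer cake formula, the convolution of two radially decreasing densities is radially decreasing.

The next formula is known; see Sriperumbudur et al. (2010) and Sejdinovic et al. (2013).

**Lemma 2.2** *Let $K$ be isotropic and put $u_h(z)=\frac12\eta(z+h)+\frac12\eta(z-h)-\eta(z)$. Then $|u_h|\le\eta(h)$, and $D(h,\sigma):=\frac12\gamma_K^2(\mathbb P_{\mu+h,\sigma},\mathbb P_{\mu,\sigma})$ satisfies*

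$$D(h,\sigma)=\mathbb E\,u_h(\sigma Z)=c\|h\|^2+\int(1-\cos h\cdot t)\,|\hat{\mathbb Q}(\sigma t)|^2\,d\rho(t). \tag{5}$$

*Proof* Polarization gives $\langle\Phi(x+h)-\Phi(x),\Phi(y+h)-\Phi(y)\rangle=2u_h(x-y)$. Taking $x=\mu+\sigma X$, $y=\mu+\sigma X'$ and expectations gives the first equality. The remaining statements follow from

$$u_h(z)=c\|h\|^2+\int(1-\cos h\cdot t)\cos(z\cdot t)\,d\rho(t).\qquad\square$$

**Example 2.3** Let $\Omega(r)=\mathbb E\cos(rS\cdot e_1)$, and for $0<\varepsilon<\frac12$ set

$$\psi_\varepsilon(x)=e^{-\varepsilon\|x\|^2}\big(\varepsilon^{-1}+\Omega(\|x\|)\big). \tag{6}$$

This function is positive definite. Its spectral measure is a convolution with a Gaussian and so has full support. Since $|\Omega|\le1$ and $|\Omega'(r)|\le r$, its radial derivative satisfies

$$e^{-\varepsilon r^2}\big(-2r-2\varepsilon r\Omega(r)+\Omega'(r)\big)\le-(1-2\varepsilon)re^{-\varepsilon r^2}.$$

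Thus $\psi_\varepsilon$ is strictly radially decreasing.

Now take $d=1$, so that $\Omega=\cos$. Let $\varepsilon=10^{-4}$ and let $\mathbb Q$ be uniform on $[0,1]$. Then $f(z)=(1-|z|)_+$, and (H) holds. By (5) and Taylor's formula,

$$L(\sigma):=\lim_{h\to0}\frac{D(h,\sigma)}{h^2}=\int_0^1(1-z)\eta''(\sigma z)\,dz=\frac{\eta(\sigma)}{\sigma^2},$$

where $\eta(\sigma)=\varepsilon^{-1}(1-e^{-\varepsilon\sigma^2})+1-e^{-\varepsilon\sigma^2}\cos\sigma$. From $y-y^2/2\le1-e^{-y}\le y$ and $9\pi^2<100$ we get

$$L(2\pi)\le1+\varepsilon=1.0001,\qquad L(3\pi)\ge1-\frac{9\pi^2\varepsilon}{2}+\frac1{9\pi^2}>1.005.$$

Hence $D(h,2\pi)<D(h,3\pi)$ for small $h\neq0$, and (A2) fails.

We begin the positive results with conditions that every admissible pair must satisfy.

**Proposition 2.4** *Suppose that $K$ is admissible for $\mathbb Q$. Then:*

(a) *$K$ is isotropic, and its variogram is radially increasing and not quadratic;*

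(b) *$\mathbb Q$ is nondegenerate and $\bar{\mathbb Q}$ is spherical;*

(c) *if $K(x,y)=\psi(x-y)$ with $\psi$ integrable, then $\bar{\mathbb Q}$ is unimodal.*

*Proof* (a) By dominated convergence, $\mathbb E\,\Phi(\mu+\sigma X)\to\Phi(\mu)$ as $\sigma\to0$. So (A1) gives $\|\Phi(x)-\Phi(y)\|\le\|\Phi(x')-\Phi(y')\|$ whenever $\|x-y\|<\|x'-y'\|$. By continuity this also holds when $\|x-y\|=\|x'-y'\|$. Thus $K$ is isotropic and $\eta$ is radially increasing. If $\rho=0$, then (5) does not depend on $\sigma$, contrary to (A2).

(b) For a point mass, (5) again does not depend on $\sigma$. Next, $D(\cdot,\sigma)$ is radial by (A1) and continuity. By uniqueness in (1), both $\rho$ and $|\hat{\mathbb Q}(\sigma t)|^2d\rho(t)$ are orthogonally invariant. Fix $t_0\ne0$ in the support of $\rho$. Since $\hat{\mathbb Q}$ is continuous, $|\hat{\mathbb Q}(\sigma Ot_0)|=|\hat{\mathbb Q}(\sigma t_0)|$ for all $\sigma>0$ and all orthogonal $O$. Hence the characteristic function $|\hat{\mathbb Q}|^2$ of $\bar{\mathbb Q}$ is radial.

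(c) The function $\psi$ is radially decreasing, integrable and nonzero. It is therefore a positive multiple of the density of a random vector $Y$, which we take independent of $Z$. The density of $Z+Y/\sigma$ at $x$ is proportional to

$$\mathbb E\,\psi(\sigma x-\sigma Z)=\mathbb E\,\psi(\sigma Z)-D(\sigma x,\sigma),$$

which is radially decreasing by (A1). Letting $\sigma\to\infty$ shows that $\bar{\mathbb Q}$ is a weak limit of laws of vectors $R_nU$. The $R_n$ are tight because the $R_nU$ are. A convergent subsequence shows that $\bar{\mathbb Q}$ is unimodal. $\square$

For any continuous radial function $\eta$, define

$$A_\eta(h,r)=\mathbb E[\eta(h+rU)-\eta(rU)],\qquad r\ge0.$$

For a variogram this equals $\mathbb E\,u_h(rU)$. If $Z$ has the law of $RU$, then (5) becomes

$$D(h,\sigma)=\mathbb E\,A_\eta(h,\sigma R). \tag{7}$$

The following lemma is the valid part of the sufficiency assertion of Chen et al. (2021), adapted to variograms. Its non-strict form is a case of the inequality of Anderson (1955).

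**Lemma 2.5** *Let $K$ be isotropic with a nonzero radially increasing variogram, and let $\bar{\mathbb Q}$ be unimodal. If $\eta$ is strictly radially increasing, or $\bar{\mathbb Q}$ has a strictly radially decreasing density, then (A1) holds.*

*Proof* We have $A_\eta(h,0)=\eta(h)$. For $r>0$, the layer cake formula gives

$$A_\eta(h,r)=\frac1{|B_r|}\int_0^\infty\big[V(s,r,0)-V(s,r,\|h\|)\big]\,dv(s),$$

which is increasing in $\|h\|$. Let $0\le\ell<\ell_0<\ell'$. By (4), $V(s,r,\ell)>V(s,r,\ell')$ whenever $|s-r|<\ell_0<s+r$. If one of $s,r>0$ is fixed, this condition holds for a nonempty open interval of values of the other.

In the first case of the lemma, $dv$ charges every open interval. In the second, the law of $R$ does so, and $dv\ne0$. In both cases (7) gives $D(\ell e_1,\sigma)<D(\ell'e_1,\sigma)$. $\square$

The scale needs a different argument.

**Lemma 2.6** *Let $K$ be isotropic with a non-quadratic variogram $\eta(x)=g(\|x\|^2)$, and let $\mathbb Q$ be nondegenerate. Each of the following implies (A2):*

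(a) *$g$ is concave and $\bar{\mathbb Q}$ has a radially decreasing density;*

(b) *$g$ is strictly concave and $\bar{\mathbb Q}$ is unimodal;*

(c) *$|\hat{\mathbb Q}|$ is radially decreasing and $\rho$ has full support;*

(d) *$|\hat{\mathbb Q}|$ is strictly radially decreasing.*

*Proof* Fix $h\ne0$ and $0<\sigma<\sigma'$. Case (d) is immediate from (5).

In case (c), (5) gives $D(h,\sigma)\ge D(h,\sigma')$. The set where $\cos h\cdot t\ne1$ is dense, so equality would force $|\hat{\mathbb Q}(\sigma t)|=|\hat{\mathbb Q}(\sigma't)|$ for all $t$. Then $|\hat{\mathbb Q}(t)|=|\hat{\mathbb Q}((\sigma/\sigma')^nt)|\to1$, and $\mathbb Q$ would be a point mass.

In cases (a) and (b), $g$ is nonnegative and concave on $[0,\infty)$, hence increasing. Write its right derivative as $g'_+(s)=c_0+\lambda((\sqrt s,\infty))$, with $c_0\geq 0$ and a positive measure $\lambda$ on $(0,\infty)$. Integration gives the classical mixture representation (cf. Williamson 1956)

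$$\eta(x)=c_0\|x\|^2+\int\eta_a(x)\,d\lambda(a),\qquad\eta_a(x)=\min(\|x\|^2,a^2).$$

We claim that $b_a(r):=A_{\eta_a}(h,r)$ is decreasing on $[0,\infty)$, and strictly decreasing where $|r-a|<\|h\|$. Put $w_\pm(x)=\max\{\pm(\|x\|^2-a^2),0\}$, so that

$$\eta_a(x)=\|x\|^2-w_+(x)=a^2-w_-(x).$$

For $0\le r\le a$, the first expression gives

$$b_a(r)=\|h\|^2-N(r),\qquad N(r)=\mathbb E\,w_+(h+rU).$$

The function $N$ is convex and even on $\mathbb R$. So it is increasing on $[0,\infty)$, and strictly increasing where it exceeds $N(0)$. If $r>0$ and $r+\|h\|>a$, then $w_+$ is not affine on $h+B_r$, and Jensen's inequality gives $N(r)>N(0)$.

For $r\ge a$, the support of $w_-$ lies in $B_r$, and the second expression gives

$$b_a(r)=\frac1{|B_r|}\int_{\|x\|>r}w_-(x+h)\,dx.$$

The integral is decreasing in $r$ and positive for $r<a+\|h\|$. This proves the claim.

By (7),

$$D(h,\sigma)-D(h,\sigma')=\mathbb E\int\big[b_a(\sigma R)-b_a(\sigma'R)\big]\,d\lambda(a). \tag{8}$$

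The integrand is nonnegative, and it is positive if $R>0$ and $|\sigma R-a|<\|h\|$. In case (b), $\lambda$ charges every open interval and $\Pr(R>0)>0$, so (8) is positive.

In case (a), it suffices to show that $\lambda$ and the law of $R$ both charge $(0,\delta)$ for every $\delta>0$. For $\lambda$ this follows from (2). As $\bar{\mathbb Q}$ has a density $f$, we have $R>0$ almost surely. If $R\ge\delta$ almost surely, then $f$ can be taken constant near $0$. Since $\hat f=|\hat{\mathbb Q}|^2\ge0$, (3) and (2) would give $\hat f=0$, which is impossible. $\square$

Admissibility directly tests a kernel only against laws $\bar{\mathbb Q}$, whose characteristic functions are nonnegative. The next lemma removes this restriction.

**Lemma 2.7** *Let $K$ be isotropic and let $W$ be a symmetric random vector with law $\mathbb W$. Suppose that for each $\varepsilon\in(0,1)$ the measure $(1-\varepsilon)\delta_0+\varepsilon\mathbb W$ is a weak limit of distributions for which $K$ is admissible. Then $r\mapsto\mathbb E\,u_h(rW)$ is decreasing on $(0,\infty)$ for every $h$.*

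*Proof* As $u_h$ is bounded and continuous, monotonicity of $\mathbb E\,u_h(rZ)$ in $r$ passes to weak limits. Hence, with $W'$ an independent copy of $W$,

$$(1-\varepsilon)^2u_h(0)+2\varepsilon(1-\varepsilon)\,\mathbb E\,u_h(rW)+\varepsilon^2\,\mathbb E\,u_h(r(W-W'))$$

is decreasing in $r$. Remove the constant term, divide by $2\varepsilon$, and let $\varepsilon\to0$. $\square$

We can now prove the main theorem.

**Theorem 2.8** *For a kernel $K$ on $\mathbb R^d$, the following are equivalent:*

(i) *$K$ is admissible for every $\mathbb Q$ with a radially decreasing density;*

(ii) *$K$ is admissible for every $\mathbb Q$ such that $\bar{\mathbb Q}$ has a radially decreasing density;*

(iii) *$K$ is isotropic with variogram $g(\|x\|^2)$, where $g$ is concave, strictly increasing and not linear.*

*For a translation-invariant kernel, (iii) says that $K(x,y)=k(\|x-y\|^2)$ with $k$ convex and strictly decreasing.*

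*Proof* Lemmas 2.5 and 2.6(a) show that (iii) implies (ii). The remark after (4) shows that (ii) implies (i).

Assume (i). By Proposition 2.4, $K$ is isotropic, $v$ is increasing, and $g(s)=v(\sqrt s)$ is not linear. Suppose $v$ were constant on an interval. For $\mathbb Q$ uniform on $B_1$ and $\sigma$ small, $D(\ell e_1,\sigma)$ would then be constant for $\ell$ in a smaller interval, contrary to (A1). So $g$ is strictly increasing.

The measure $(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Law}(U)$ is the weak limit of $(1-\varepsilon)\,\mathrm{Law}(U/n)+\varepsilon\,\mathrm{Law}(U)$, and these laws have radially decreasing densities. By Lemma 2.7, $A_\eta(h,\cdot)$ is decreasing for every $h$.

Let $\chi$ be a smooth probability density with compact support in $(0,\infty)$, and set

$$\eta^\chi(x)=v^\chi(\|x\|)=\int\eta(sx)\chi(s)\,ds. \tag{9}$$

Then $v^\chi(r)=r^{-1}\int v(s)\chi(s/r)\,ds$ is smooth on $(0,\infty)$. Moreover, $A_{\eta^\chi}(h,r)=\int A_\eta(sh,sr)\chi(s)\,ds$ is decreasing in $r$.

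Fix $r>0$ and split $\eta^\chi=\zeta_1+\zeta_2$ into radial functions, with $\zeta_1$ smooth and $\zeta_2$ supported in $B_{r/2}$. For $\|h\|<r/2$ we have $A_{\zeta_2}(h,r)=0$. Taylor's formula and the divergence theorem now give

$$\lim_{h\to0}\frac{A_{\eta^\chi}(h,r)}{\|h\|^2}=\frac1{2d}\,\mathbb E\,(\Delta\zeta_1)(rU)=\frac{(v^\chi)'(r)}{2r}.$$

The right side is therefore decreasing in $r$, which means that $s\mapsto v^\chi(\sqrt s)$ is concave. As the support of $\chi$ shrinks to $\{1\}$, $v^\chi\to v$ locally uniformly. Hence $g$ is concave.

The last statement holds because $g=k(0)-k$ is bounded. $\square$

One may instead keep all radially decreasing kernels and restrict the distribution.

**Theorem 2.9** *For a probability measure $\mathbb Q$ on $\mathbb R^d$, the following are equivalent:*

(i) *every kernel $\psi(x-y)$ with $\psi$ strictly radially decreasing and with spectral measure of full support is admissible for $\mathbb Q$;*

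(ii) *$\mathbb Q$ is nondegenerate, $\bar{\mathbb Q}$ is unimodal, and $|\hat{\mathbb Q}|$ is radially decreasing.*

*Proof* Lemmas 2.5 and 2.6(c) show that (ii) implies (i).

Assume (i). The integrable kernels (6) are then admissible. By Proposition 2.4, $\mathbb Q$ is nondegenerate, $\bar{\mathbb Q}$ is unimodal, and $|\hat{\mathbb Q}|$ is radial. As $\varepsilon\to0$, the variograms of these kernels converge pointwise to $\|x\|^2+1-\Omega(\|x\|)$. This limit has the form (1) with $c=1$ and $\rho=\mathrm{Law}(S)$. The corresponding functions $u_h$ are bounded by $\|h\|^2+2$, so (5) and dominated convergence give

$$\lim_{\varepsilon\to0}D(e_1,\sigma)=1+(1-\Omega(1))\,|\hat{\mathbb Q}(\sigma e_1)|^2.$$

The limit is decreasing in $\sigma$, and $\Omega(1)<1$. This proves (ii). $\square$

**Corollary 2.10**

(a) *Under (H), $K$ is admissible for $\mathbb Q$ if $\psi$ is a convex function of $\|x\|^2$ or if $|\hat{\mathbb Q}|$ is radially decreasing.*

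(b) *Let $K(x,y)=\psi(x-y)$, where $\psi$ is integrable and is a strictly convex function of $\|x\|^2$. Then $K$ is admissible for $\mathbb Q$ if and only if $\mathbb Q$ is nondegenerate and $\bar{\mathbb Q}$ is unimodal.*

*Proof* Part (a) follows from Lemmas 2.5 and 2.6(a),(c). A bounded strictly convex function on $[0,\infty)$ is strictly decreasing, so (b) follows from Proposition 2.4 and Lemmas 2.5 and 2.6(b). $\square$

By Schoenberg (1938), a radial function that is positive definite in all dimensions is a mixture of the functions $e^{-s\|x\|^2}$, $s\ge0$. Unless it is constant, it is strictly convex in $\|x\|^2$. Thus (b) lists all distributions for which a given Gaussian, Laplace or Matérn kernel is admissible.

Part (a) covers the compactly supported profiles $\phi(r)=(1-r)_+^3$ and $(1-r)_+^4(1+4r)$ for $d\le3$ (Wendland 2005). Indeed, $-\phi'(r)/r$ equals $3(1-r)_+^2/r$ and $20(1-r)_+^3$, and both are decreasing.

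The next result shows that Theorem 2.5 of Chen et al. (2021), which was deduced from their Theorem 2.4, remains true. It also needs no assumption on the spectral support.

**Theorem 2.11** *Let $\mathbb Q$ be the law of $\sqrt T\,G$, where $G$ is standard Gaussian and $T>0$ is independent of $G$. A kernel is admissible for $\mathbb Q$ if and only if it is isotropic with a radially increasing, non-quadratic variogram. In particular, a kernel $\psi(x-y)$ is admissible for $\mathbb Q$ if and only if $\psi$ is radially decreasing and not constant.*

*Proof* Necessity is Proposition 2.4(a). The law $\bar{\mathbb Q}$ is again a Gaussian scale mixture, so its density is strictly radially decreasing. So is $\hat{\mathbb Q}(t)=\mathbb E\,e^{-T\|t\|^2/2}$. Apply Lemmas 2.5 and 2.6(d). $\square$

**Example 2.12** Let $\mathbb Q$ have density $q(x)=c_pe^{-\|x\|^p}$ with $p>0$. Then Theorem 2.9(i) holds if and only if $p\le2$.

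For $p\le2$, $\mathbb Q$ is a Gaussian scale mixture (Bochner 1937), and Theorem 2.11 applies. Let $p>2$ and suppose that $|\hat{\mathbb Q}|$ is radially decreasing. The real radial function $\hat{\mathbb Q}$ then cannot change sign, so (3) applies to $q$, for all $x$ by continuity. Since $q(0)-q(se_1)=o(s^2)$, Fatou's lemma gives $\int t_1^2\,\hat{\mathbb Q}(t)\,dt=0$, a contradiction.

So (H) fails to imply admissibility in every dimension, for instance for the density $c_4e^{-\|x\|^4}$ and the kernels (6) with $\varepsilon$ small.

## 3 Multimodal distributions

By Proposition 2.4(c), an integrable translation-invariant kernel cannot be admissible unless $\bar{\mathbb Q}$ is unimodal. For other kernels, that proposition only requires $\bar{\mathbb Q}$ to be spherical, which is automatic on the line. We now find the kernels that need no condition on the modes.

Let $\omega$ be the surface area of the unit sphere, with $\omega=2$ for $d=1$. Consider the following condition on a variogram.

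**(L)** $\eta$ is not quadratic, and on $\mathbb R^d\setminus\{0\}$ its distributional Laplacian is a function $m(\|x\|)$ with $m$ decreasing.

We take $m$ right-continuous. The next lemma is a form of Jensen's formula for subharmonic functions, and is proved in the Appendix.

**Lemma 3.1** *Assume (L). Then $m\ge0$, and there is a constant $b\ge0$ such that*

$$r^{d-1}v'(r)=b+\int_0^rs^{d-1}m(s)\,ds,\qquad r>0. \tag{10}$$

*With $\kappa=m(\|x\|)\,dx+\omega b\,\delta_0$, we have for all $y\in\mathbb R^d$ and $r\ge0$*

$$\mathbb E\,\eta(y+rS)-\eta(y)=\frac1\omega\int_0^rs^{1-d}\kappa(y+B_s)\,ds. \tag{11}$$

**Theorem 3.2** *For a kernel $K$ on $\mathbb R^d$, the following are equivalent:*

(i) *$K$ is admissible for every $\mathbb Q$ with a radial density;*

(ii) *$K$ is admissible for every atomless $\mathbb Q$ such that $\bar{\mathbb Q}$ is spherical;*

(iii) *$K$ is isotropic and its variogram satisfies (L).*

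*Suppose that these hold, and that $d\ge2$ or $m$ is strictly decreasing. Then $K$ is admissible for $\mathbb Q$ if and only if $\mathbb Q$ is nondegenerate and $\bar{\mathbb Q}$ is spherical.*

*Proof* Put $M_\eta(h,r)=\mathbb E[\eta(h+rS)-\eta(rS)]=\mathbb E\,u_h(rS)$. Clearly (ii) implies (i).

Assume (i). By Proposition 2.4, $K$ is isotropic and $\eta$ is not quadratic. Convolving $(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Law}(S)$ with the law of $U/n$ gives compactly supported radial densities that converge to it weakly. By Lemma 2.7, $M_\eta(h,\cdot)$ is decreasing, and the same follows for the function $\eta^\chi$ in (9). For $r>0$, Taylor's formula gives

$$\lim_{h\to0}\frac{2d\,M_{\eta^\chi}(h,r)}{\|h\|^2}=(v^\chi)''(r)+\frac{d-1}{r}(v^\chi)'(r),$$

so the right side is decreasing. Let the support of $\chi$ shrink to $\{1\}$. The distribution $v''+(d-1)v'/r$ on $(0,\infty)$ then has a nonpositive derivative, and is therefore a decreasing function. This proves (iii).

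Now assume (iii). Let $\mathbb Q$ be nondegenerate and $\bar{\mathbb Q}$ spherical. With $R=\|Z\|$, (5) gives

$$D(h,\sigma)=\mathbb E\,M_\eta(h,\sigma R). \tag{12}$$

Write $m(r)=m(\infty)+\lambda((r,\infty))$ with a positive measure $\lambda$ on $(0,\infty)$. By (10) and (2),

$$b>0\quad\text{or}\quad\lambda((0,\delta))>0\ \text{ for all }\delta>0. \tag{13}$$

In particular, $\kappa$ charges every neighborhood of the origin.

We first verify (A1). The norms of $h+rS$ and $re_1+\|h\|S$ have the same law, so (11) gives

$$M_\eta(h,r)=\frac1\omega\int_0^{\|h\|}s^{1-d}\kappa(re_1+B_s)\,ds.$$

The integrand is nonnegative, and positive for $s>r$. Also $\Pr(R<\delta)>0$ for every $\delta>0$, because $X$ and $X'$ fall in a common small ball with positive probability. By (12), $D(h,\sigma)$ is strictly increasing in $\|h\|$.

For (A2), let $h\ne0$. Applying (11) at $y=h$ and at $y=0$ gives

$$M_\eta(h,r)=\eta(h)-\frac1\omega\int_0^rs^{1-d}\big[\kappa(B_s)-\kappa(h+B_s)\big]\,ds,$$

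where

$$\kappa(B_s)-\kappa(h+B_s)=\omega b\,1_{\{s<\|h\|\}}+\int\big[V(a,s,0)-V(a,s,\|h\|)\big]\,d\lambda(a).$$

By (4), the last integrand is nonnegative, and positive when $|a-s|<\|h\|$. Hence $M_\eta(h,\cdot)$ is decreasing on $[0,\infty)$. By (13), it is strictly decreasing on $[0,\|h\|]$.

If $m$ is strictly decreasing, then $\lambda$ charges every open interval, and $M_\eta(h,\cdot)$ is strictly decreasing on all of $[0,\infty)$. Since $\Pr(R>0)>0$, (12) gives (A2).

For general $m$, (12) gives (A2) provided that $\Pr(0<R<\delta)>0$ for all $\delta>0$. This holds whenever the support of $\mathbb Q$ has a non-isolated point. If it has none, then $\mathbb Q$ and $\bar{\mathbb Q}$ are purely atomic. That is excluded when $\mathbb Q$ is atomless. It is also excluded when $d\ge2$, since the only purely atomic spherical law is then $\delta_0$.

This proves (ii) and the sufficiency in the last statement. The necessity is Proposition 2.4(b). $\square$

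**Example 3.3** For $0<\alpha<2$, the kernel $\|x\|^\alpha+\|y\|^\alpha-\|x-y\|^\alpha$ generates an energy distance (Sejdinovic et al. 2013). Its variogram is $\|x\|^\alpha$, so it always satisfies Theorem 2.8(iii). Here

$$m(r)=\alpha(\alpha+d-2)\,r^{\alpha-2}.$$

Thus (L) holds exactly when $\alpha\ge2-d$, and $m$ is strictly decreasing when $\alpha>2-d$.

For the inverse multiquadric $(1+\|x-y\|^2)^{-\beta}$ with $\beta>0$,

$$m(r)=\frac{2\beta(d-2-2\beta)}{(1+r^2)^{\beta+1}}+\frac{4\beta(\beta+1)}{(1+r^2)^{\beta+2}}.$$

This is strictly decreasing if $2\beta\le d-2$, and negative for large $r$ otherwise. By Lemma 3.1, (L) holds exactly when $2\beta\le d-2$.

**Corollary 3.4**

(a) *A distribution $\mathbb Q$ with a finite first moment has an admissible kernel if and only if it is nondegenerate and $\bar{\mathbb Q}$ is spherical. Each energy kernel with $1<\alpha<2$ is admissible for all such $\mathbb Q$. On the line, these are all nondegenerate distributions with a finite mean.*

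(b) *A bounded kernel admissible for all radial densities exists if and only if $d\ge3$. In that case $(1+\|x-y\|^2)^{-1/2}$ is admissible for every nondegenerate $\mathbb Q$ with $\bar{\mathbb Q}$ spherical.*

*Proof* By Proposition 2.4, Theorem 3.2 and Example 3.3, only the nonexistence in (b) remains. Under (L), formulas (10) and (13) give $v'(r)\ge v'(1)r^{1-d}$ for $r\ge1$, with $v'(1)>0$. For $d\le2$ this makes $v$, and hence $K$, unbounded. $\square$

## 4 Conclusion

Three nested classes of distributions correspond to three exact conditions on a non-quadratic variogram. For Gaussian scale mixtures, it must be radially increasing. For all radially decreasing densities, it must be a strictly increasing concave function of the squared distance. For all radial densities, its Laplacian must be radially decreasing away from the origin.

For Gaussian and Matérn kernels, and for energy kernels with $\alpha>2-d$, we have also found every distribution for which the kernel is admissible. We have not done this for every individual kernel. The inverse multiquadrics with $d-2<2\beta\le d$ are one remaining case.

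## Appendix

We prove Lemma 3.1. In polar coordinates, (L) says that $(r^{d-1}v')'=r^{d-1}m$ as distributions on $(0,\infty)$. Thus $v$ is continuously differentiable there, and $J(r)=r^{d-1}v'(r)$ is a primitive of $r^{d-1}m$.

If $m(r_0)<0$ for some $r_0$, then $J(r)\le-c_1r^d$ for some $c_1>0$ and all large $r$. This gives $v(r)\to-\infty$, whereas $v\ge0$. Hence $m\ge0$ and $J$ is increasing. Its limit $b=J(0+)$ cannot be negative or $-\infty$, since $v(0)=0$ and $v\ge0$. This proves (10) and shows that $\kappa$ is locally finite.

Let $\varphi$ be smooth with compact support, and put $\bar\varphi(r)=\mathbb E\,\varphi(rS)$. Two integrations by parts give

$$\frac1\omega\int_{\|x\|>\delta}\eta\,\Delta\varphi\,dx=-v(\delta)\delta^{d-1}\bar\varphi'(\delta)+J(\delta)\bar\varphi(\delta)+\int_\delta^\infty r^{d-1}m(r)\bar\varphi(r)\,dr.$$

Letting $\delta\to0$ shows that $\Delta\eta=\kappa$ on all of $\mathbb R^d$.

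For a smooth function $\zeta$ and $0<r_0<r$, the divergence theorem gives

$$\mathbb E\,\zeta(y+rS)-\mathbb E\,\zeta(y+r_0S)=\frac1\omega\int_{r_0}^rs^{1-d}\int_{y+B_s}\Delta\zeta\,dx\,ds.$$

Apply this to standard mollifications of $\eta$, which converge to $\eta$ locally uniformly. The inner integrals are uniformly bounded for $s\le r$, and converge to $\kappa(y+B_s)$ for all $s\neq\|y\|$. So the identity holds for $\eta$, with inner integral $\kappa(y+B_s)$. Letting $r_0\to0$, with continuity on the left and monotone convergence on the right, gives (11). $\square$
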